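# Posterior limits of Gibbs-type priors under indirect observations of finite order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we study what a Gibbs-type prior learns about a continuous distribution that is observed only indirectly. The setting is that of species sampling priors (Pitman, 1996), the laws of random probability measures

$$(1)\qquad \tilde p=\sum_{j\ge1}\tilde p_j\,\delta_{\xi_j}$$

on a Polish space $\mathbb X$. The weights sum to one and are independent of the locations, which are i.i.d. from a nonatomic prior guess $P^*$. We consider only priors that put no fixed upper bound on the number of atoms. Given a Markov kernel $K$ from $\mathbb X$ to a Polish space $\mathbb Y$, the model is

$$(2)\qquad Y_i\mid X_i\overset{ind}{\sim}K(X_i,\cdot),\qquad X_i\mid\tilde p\overset{i.i.d.}{\sim}\tilde p,$$

and only the $Y_i$ are recorded. As in Diaconis and Freedman (1986), we suppose that the data are in fact i.i.d. from $Q_0=P_0K$. The posterior is consistent at $P_0$ if it converges weakly to the point mass at $P_0$, almost surely (a.s.).

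Two extreme cases are well understood. The first is direct observation, $Y_i=X_i$. For a Gibbs-type prior and a continuous $P_0$, De Blasi, Lijoi and Prünster (2011, 2013) showed that the posterior concentrates at

$$(3)\qquad \alpha P^*+(1-\alpha)P_0$$

whenever the predictive probability of a new value has a limit $\alpha$. The Dirichlet process has $\alpha=0$, while for the Pitman–Yor process $\alpha$ is the discount parameter $\sigma$ (James, 2008; Jang et al., 2010). See Franssen and van der Vaart (2022) and Linero (2026) for later developments. The second case is that of kernels with densities, where the same priors typically give consistent density estimates (Ghosal et al., 1999; Lijoi et al., 2005; Bariletto and Walker, 2026).

The Dirichlet process succeeds at both ends. Between them it is known to fail in particular examples, notably Pruitt's example with bivariate censoring (see Ghosh et al., 2006). We know of no general counterpart of (3), nor of a result that decides whether another choice of weights avoids such failures.

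We address both questions for kernels of *finite order* $r$. Informally, any $r$ observations could stem from a single latent value, while $r+1$ observations reveal whether they do. Direct observation has order one. The leading example of higher order is random coefficient regression without additional noise (Beran and Hall, 1992; Hoderlein et al., 2010). There one observes a random hyperplane through $X_i\in\mathbb R^d$, and $r=d$ if $P^*$ has a positive density. Assuming $Q_0\ll P^*K$, we obtain the following results.

- For every Gibbs-type prior and every kernel of finite order, the posterior accumulates on a one-parameter family that replaces the segment (3). All priors with $\alpha=0$ have the same limit, which comes from a Schrödinger bridge. The Pitman–Yor limit is also identified (Theorem 1).
- If $2\le r<\infty$, the Dirichlet process is consistent *only at $P_0=P^*$*. The same holds for Pitman–Yor processes, for all Gibbs-type priors with $\sigma\le0$, and for all those with $\alpha=0$ (Theorem 2).
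- In random coefficient regression with $d\ge2$ and a prior guess with a positive continuous density, *no* species sampling prior is consistent at any $P_0$ with bounded density and bounded support (Theorem 3).

In these models, then, the Dirichlet process is no exception among discrete priors.

The proofs borrow from entropic optimal transport. Randomly weighted bipartite matchings are known to converge to a Schrödinger bridge (Harchaoui et al., 2024), and recognising a bridge by its invariance under exchanges is the idea of cyclical invariance in Ghosal et al. (2022). We adapt it to partitions with blocks of several sizes and merely measurable weights. The counting in Lemma 1 is a switching argument of the kind used for random graphs.

As for notation, $(x)_j$ is the rising factorial, $\mathrm{KL}$ is the Kullback–Leibler divergence, $\mu^s$ is a product measure and $\mu f=\int f\,d\mu$. The length of a tuple $v$ is $|v|$, and $Y_B=(Y_i)_{i\in B}$.

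## 2. Gibbs-type priors and kernels of finite order

The prior (1) is of Gibbs type with parameter $\sigma<1$ if the ties among $X_1,\dots,X_n$ produce any given partition with block sizes $n_1,\dots,n_k$ with probability $V_{n,k}\prod_j(1-\sigma)_{n_j-1}$ (Gnedin and Pitman, 2006). Under our standing assumption all $V_{n,k}$ are positive. The next draw is new, or repeats the $j$th value, with respective probabilities

$$(4)\qquad \alpha_{n,k}=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad \frac{V_{n+1,k}}{V_{n,k}}(n_j-\sigma)=(1-\alpha_{n,k})\frac{n_j-\sigma}{n-\sigma k}.$$

In (3), $\alpha=\lim_n\alpha_{n,n}$. The Pitman–Yor process, with $0\le\sigma<1$ and $\theta>-\sigma$, has $\alpha_{n,k}=(\theta+\sigma k)/(\theta+n)$. The Dirichlet process is the case $\sigma=0$.

Let $M_s=\int K(x,\cdot)^sP^*(dx)$ be the law of $s$ observations that share one latent value, and put $M=M_1=P^*K$. The kernel has *order* $r\in\{1,2,\dots\}$ if

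$$\text{(A)}\qquad M_r\text{ is equivalent to }M^r,\qquad M_{r+1}\text{ is singular to }M^{r+1}.$$

Taking marginals shows that equivalence then holds for all $s\le r$ and singularity for all $s>r$. Our only assumption on the truth is

$$\text{(B)}\qquad Q_0\ll M,\quad\text{with density } q.$$

It holds whenever $P_0\ll P^*$.

In the *random coefficient model*, $\mathbb X=\mathbb R^d$ and $Y=(U,T)$ with $T=U^\top X$. The regressor $U$ is independent of $X$ and is normalised to unit length. We assume that its law $G$ charges no proper linear subspace, which allows for an intercept together with jointly continuous covariates. If $G$ has full support on the sphere, $P_0$ is identifiable by the Cramér–Wold theorem.

Suppose that $P^*$ has a positive Lebesgue density. For $s\le d$ the regressors are a.s. linearly independent, so the conditional law of $(U_1^\top X,\dots,U_s^\top X)$ is equivalent to Lebesgue measure. For $s=d+1$ it is carried by a hyperplane. Hence (A) holds with $r=d$, and (B) holds for every $P_0$ with a Lebesgue density.

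We now write down the posterior. Let $\mathbb V$ be the disjoint union of $\mathbb Y^0=\{\emptyset\},\mathbb Y,\dots,\mathbb Y^r$. On $\mathbb Y^s$ let $m$ be a symmetric, positive, finite version of $dM_s/dM^s$. Set $m(\emptyset)=1$, and $m=0$ on tuples longer than $r$. Let $P^*(\cdot\mid v)$ be a symmetric version of the conditional law of the shared latent value given the tuple $v$, with $P^*(\cdot\mid\emptyset)=P^*$.

Write $X_i=\xi_{\ell_i}$, where the labels $\ell_i$ are i.i.d. given the weights, and add one more label $\ell_0$ for a future draw. The *blocks* are the nonempty sets among $B_j=\{1\le i\le n:\ell_i=j\}$. Under the posterior $\mathbb P_n$, the weights and labels have density proportional to

$$(5)\qquad W=\prod_j m(Y_{B_j})$$

with respect to their prior law. Given them, the $\xi_j$ are independent with laws $P^*(\cdot\mid Y_{B_j})$.

This is the partition formula of Lo (1984), restricted to blocks of size at most $r$. Indeed, larger blocks contribute a part of the marginal law of the data that is singular to $M^n$, and the remaining part has a positive density. By (B), formula (5) holds $Q_0^n$-a.s. for every version of the posterior.

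## 3. Posterior limits and inconsistency

For nonnegative functions put $Ka(x)=\int a(y)K(x,dy)$ and $K^*g(y)=\int g(x)P^*(dx\mid y)$, so that $\int g\,Ka\,dP^*=\int a\,K^*g\,dM$. Let

$$S_j(t)=\sum_{i=0}^j\frac{(1-\sigma)_i}{i!}\,t^i$$

be the Taylor polynomials of $(1-t)^{\sigma-1}$, and define

$$\Psi_\lambda=\lambda S_{r-1},\quad \Phi_\lambda=\lambda S_r\quad(0<\lambda<\infty),\qquad \Psi_0(t)=t^{r-1},\quad\Phi_0(t)=t^r.$$

Consider the following system in the unknown function $a:\mathbb Y\to[0,\infty)$:

$$(6)\qquad h=Ka,\qquad a\cdot K^*\{\Psi_\lambda(h)\}=q\quad M\text{-a.e.}$$

Any solution satisfies $\int h\Psi_\lambda(h)\,dP^*=1$, so $h\in L^r(P^*)$. When a solution exists we set

$$(7)\qquad L_\lambda(dx)=\zeta_\lambda^{-1}\,\Phi_\lambda(h(x))\,P^*(dx),\qquad \zeta_\lambda=\int\Phi_\lambda(h)\,dP^*.$$

We also set $L_\infty=P^*$. Note that $\zeta_0=1$ and that $L_0$ does not depend on $\sigma$.

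**Proposition 1** *Assume* (A) *and* (B). *For each $\lambda\in[0,\infty)$, system* (6) *has at most one solution, up to null sets. If $\sigma>0$, at most one $\lambda\in(0,\infty)$ admits a solution with $\zeta_\lambda=1$.*

**Theorem 1** *Let $\tilde p$ be a Gibbs-type prior and assume* (A) *and* (B). *Almost surely, the sequence of posteriors is weakly relatively compact, and each of its limit points is concentrated on the measures $L_\lambda$, $0\le\lambda\le\infty$. Moreover:*

*(i) if $\alpha_{n,n}\to0$, then* (6) *has a solution for $\lambda=0$, and the posterior converges a.s. to the point mass at $L_0=h^rP^*$;*

*(ii) for a Pitman–Yor process with $\sigma>0$, there is $\lambda\in(0,\infty)$ with $\zeta_\lambda=1$, and the posterior converges a.s. to the point mass at $L_\lambda$.*

System (6) explains why direct observation is special. The map $g\mapsto g\,K(q/K^*g)$ is the EM iteration for recovering $P_0$ from $Q_0$ (Vardi et al., 1985). Thus $L_0$ is the result of one EM step started from $h^{r-1}P^*$. Under direct observation one step is exact. At higher order it is not, as the next result shows.

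**Theorem 2** *Assume* (A) *with $r\ge2$, and* (B). *Let $\tilde p$ be a Gibbs-type prior with $\sigma\le0$, or a Gibbs-type prior with $\alpha_{n,n}\to0$, or a Pitman–Yor process. If $Q_0\ne P^*K$, then a.s. every limit point of the posterior gives probability zero to $\{P:PK=Q_0\}$. The posterior is consistent at $P_0$ if and only if $P_0=P^*$.*

The failure is unrelated to identifiability, since the limit does not even reproduce the law of the observations. Also, by (4), a Gibbs-type prior that is consistent under direct observation at some continuous $P_0\ne P^*$ has $\alpha_{n,n}\to0$. Theorem 2 therefore covers every such prior.

The limit $L_0$ has a variational description, and it does move from $P^*$ towards the truth.

**Proposition 2** *Assume* (A) *with $r\ge2$, and $\mathrm{KL}(P_0\|P^*)<\infty$. Among the laws on $\mathbb Y^r$ with all marginals equal to $Q_0$, the divergence $\mathrm{KL}(\cdot\|M_r)$ has a unique minimiser $\Gamma_0$. Moreover $L_0=\int P^*(\cdot\mid v)\,\Gamma_0(dv)$, and*

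$$(8)\qquad \mathrm{KL}(P_0\|L_0)+r\,\mathrm{KL}(Q_0\|L_0K)\le \mathrm{KL}(P_0\|P^*).$$

The law $\Gamma_0$ is the multimarginal Schrödinger bridge with reference measure $M_r$. By (8), the error in the law of the observations is at most $\mathrm{KL}(P_0\|P^*)/r$. This accords with the good behaviour of ordinary mixtures, in which blocks of every size are possible.

Finally, the inconsistency cannot be repaired by choosing other weights.

**Theorem 3** *Consider the random coefficient model with $d\ge2$. Let $P^*$ have a positive continuous density, and let $P_0$ have a bounded density and bounded support. Let $A$ be the complement of an open ball containing that support. There is $c>0$ such that, a.s., for all large $n$,*

$$\mathbb E[\tilde p(A)\mid Y_1,\dots,Y_n]\ge c$$

*simultaneously for all species sampling priors with prior guess $P^*$. None of these priors is consistent at $P_0$.*

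Since the bound is simultaneous, the law of the weights may even be selected from the data.

Two restrictions should be noted. Theorem 2 makes no claim about the remaining Gibbs-type priors with $\sigma>0$, although Theorems 1 and 3 apply to them. Also, the equivalence required in (A) leaves out, for instance, regression with a compactly supported prior guess.

## 4. Illustration

**Example 1** Let $r=1$. For $\lambda>0$, system (6) gives $a=q/\lambda$, and

$$L_\lambda=\alpha P^*+(1-\alpha)L_0,\qquad \alpha=\frac{\lambda}{\lambda+1-\sigma},\qquad L_0=\int P^*(\cdot\mid y)\,Q_0(dy).$$

Under direct observation $L_0=P_0$, and we recover (3) for $P_0\ll P^*$. The condition $\zeta_\lambda=1$ gives $\alpha=\sigma$, the limit found by James (2008).

**Example 2** In the random coefficient model take $d=2$, $U$ uniform on the circle and $P^*$ standard normal. Then $K(t^2)=|x|^2/2$, $K^*(|x|^2)=t^2+1$ and $K^*(|x|^4)=t^4+2t^2+3$. Let

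$$P_0(dx)=\frac{2+5|x|^2+|x|^4}{20}\,P^*(dx),$$

so that $q=(t^2+2)(t^2+5)/20$. For $\lambda=0$, system (6) is solved by $a=(t^2+2)/\sqrt{10}$ and $h=(|x|^2+4)/\sqrt{40}$. Hence the Dirichlet process posterior, whatever its total mass, concentrates at

$$L_0(dx)=\frac{(4+|x|^2)^2}{40}\,P^*(dx).$$

The density of $L_0$ at the origin is four times the true one. This happens although the model is identifiable and $P_0$ is smooth and equivalent to $P^*$.

**Example 3** De Blasi et al. (2011) consider three priors with $\sigma=-1$. The number of species has the heavy-tailed law of Gnedin (2010), a Poisson law or a geometric law. Under direct observation these give $\alpha=1$, $\alpha=0$ and $0<\alpha<1$, so a light tail secures consistency. Under (A) with $r\ge2$ and (B), all three are inconsistent at every $P_0\neq P^*$. The Poisson prior has exactly the same limit as the Dirichlet process.

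## 5. Proofs

We use two identities. If $h=Ka$, $\varphi\ge0$ and $1\le s\le r$, then

$$(9)\qquad \int\varphi(y_1)\,a(y_2)\cdots a(y_s)\,dM_s=\int\varphi\,K^*(h^{s-1})\,dM.$$

By (A), for a solution of (6) this gives $K^*(h^{s-1})>0$ a.e., and so $\{a>0\}=\{q>0\}$ up to $M$-null sets.

Next let $\Xi(t)=\int_0^tS_{r-1}$. Comparing coefficients gives $S_r(t)=tS_{r-1}(t)+1-\sigma\Xi(t)$. Therefore

$$(10)\qquad \zeta_\lambda=1+\lambda\Big(1-\sigma\int\Xi(h)\,dP^*\Big),\qquad 0<\lambda<\infty.$$

### Proof of Proposition 1

Let $(a,h)$ and $(a',h')$ be solutions for $\lambda$ and $\lambda'$, and put $g=\Psi_\lambda(h)$, $g'=\Psi_{\lambda'}(h')$. By (6),

$$(11)\qquad \int(gh'+g'h)\,dP^*=\int\Big(\frac{a'}{a}+\frac{a}{a'}\Big)dQ_0\ge2,$$

with equality only if $a=a'$ a.e. If $\lambda=\lambda'$, monotonicity of $\Psi_\lambda$ gives $gh'+g'h\le gh+g'h'$. The right side integrates to $2$, so $a=a'$.

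If $\sigma,\lambda,\lambda'>0$ and $\zeta_\lambda=\zeta_{\lambda'}=1$, then $\int\Xi(h)\,dP^*=\int\Xi(h')\,dP^*$ by (10). Convexity gives $g(h'-h)\le\lambda\{\Xi(h')-\Xi(h)\}$, whence $\int gh'\,dP^*\le1$. Likewise $\int g'h\,dP^*\le1$. By (11), $a=a'$, and then $\lambda=\lambda'$. ∎

### Two lemmas

Let $\delta_{[v]}$ be the uniform law on the orderings of the tuple $v$. Define random probability measures on $\mathbb V$ by

$$\Gamma_n=\sum_j\frac{|B_j|}{n}\,\delta_{[Y_{B_j}]},\qquad H_n=\sum_j\tilde p_j\,\delta_{[Y_{B_j}]}.$$

Under $\Gamma_n$ the first coordinate has law $Q_n$, the empirical distribution of the data. Let $\nu$ be the measure on $\mathbb V$ that equals $Q_0^s$ on $\mathbb Y^s$, with $\nu\{\emptyset\}=1$.

The first lemma shows that blocks cannot accumulate on small sets, even where $m$ is unbounded.

**Lemma 1** *Assume* (A) *and* (B). *For every $\epsilon>0$ there is $\delta>0$ such that, for each Borel set $N\subset\mathbb V$ with $\nu(N)<\delta$, a.s.*

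$$\mathbb P_n(\Gamma_n(N)>\epsilon)\to0,$$

*uniformly over species sampling priors with prior guess $P^*$.*

*Proof.* After adjusting $\epsilon<1$ and $\delta$, it suffices to fix $s\le r$ and a symmetric $N\subset\mathbb Y^s$, and to bound the probability that at least $\epsilon n$ blocks $B$ have $Y_B\in N$. For $s=1$ the law of large numbers applies, so let $s\ge2$.

In (5) we may replace $m$ by $w(y_1,\dots,y_s)=m(y_1,\dots,y_s)\prod_i\{1+q(y_i)\}^{-1}$. This function is positive and $Q_0^s$-integrable. Put

$$J=\lfloor\epsilon n/2\rfloor,\qquad \tau=\frac{(\epsilon/3)^{s-1}}{2\,s!}.$$

Call a set $B$ of $s$ indices *light* if $w(Y_B)<c$. By the strong law for U-statistics, we can choose $c>0$, independently of $N$, so that a.s. there are eventually at most $\tau^2n^s/s$ light sets. Call an index *bad* if it belongs to more than $\tau n^{s-1}$ light sets. There are then at most $\tau n\le\epsilon n/2$ bad indices.

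Let $I$ be a set of $sJ$ indices, none of them bad. Let $g_j$ count the partitions of $I$ into $s$-sets of which at most $j$ are light. We claim that, for large $n$,

$$(12)\qquad g_0\ge(3e)^{-J}g_J.$$

An *array* of a partition is an $s\times s$ matrix of indices whose rows are orderings of distinct blocks. All partitions have the same number of arrays. Replacing the rows of an array by its columns is an involution on pairs (partition, array).

Consider a partition with exactly $j\ge1$ light blocks. A fraction $j/J$ of its arrays have a light first row. Given the first row, the other entries of any one column are uniform on a set of at least $J^{s-1}$ ordered tuples. At most $(s-1)!\,\tau n^{s-1}$ of these make the column light. Since $J\ge\epsilon n/3$, with probability at least $1/2$ no column is light. In that case the new partition has at most $j-1$ light blocks. Hence

$$(g_j-g_{j-1})\frac{j}{2J}\le g_{j-1},$$

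so $g_j\le(3J/j)\,g_{j-1}$. Multiplying over $j=1,\dots,J$ gives (12).

Let $Z(I)$ be the sum of $\prod_Bw(Y_B)$ over all $g_J$ partitions of $I$ into $s$-sets. Let $Z_N(I)$ be the same sum with $w1_N$ in place of $w$. By (12), $Z(I)\ge(c/3e)^Jg_J$.

The prior probability of a partition depends only on its block sizes. So, given that $I$ is a union of blocks of size $s$, the posterior probability that they all lie in $N$ is $Z_N(I)/Z(I)$. If $\epsilon n$ blocks lie in $N$, then $J$ of them contain no bad index. The probability in question is therefore at most

$$(3e/c)^J\,g_J^{-1}\sum_{|I|=sJ}Z_N(I),$$

where the sum may be taken over all index sets of that size. This bound does not involve the prior. Its expectation over the data is at most $2^n\big(3ec^{-1}\int_Nw\,d\nu\big)^J$, which is summable in $n$ if $\delta$ is small enough. ∎

For a probability measure $\Gamma$ on $\mathbb V\setminus\{\emptyset\}$ and $R\in[0,1]$, define

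$$(13)\qquad \kappa=\int\frac{\Gamma(dv)}{|v|},\qquad \beta=\frac{1-R}{1-\sigma\kappa},\qquad \mathcal H(\Gamma,R)=R\,\delta_\emptyset+\beta\Big(1-\frac{\sigma}{|v|}\Big)\Gamma(dv).$$

For $\Gamma=\Gamma_n$ we have $\kappa=k/n$, where $k$ is the number of blocks. Let $R_n=H_n\{\emptyset\}$ be the total weight of the unoccupied atoms.

**Lemma 2** *For a Gibbs-type prior there is $C=C(\sigma,r)$ such that, for Borel sets $N\not\ni\emptyset$ and Borel functions $|\varphi|\le1$,*

$$\mathbb E_nH_n(N)\le C\,\mathbb E_n\Gamma_n(N),\qquad \mathbb E_n\sum_j\tilde p_j^2\le\frac Cn,\qquad \mathbb E_n\{H_n\varphi-\mathcal H(\Gamma_n,R_n)\varphi\}^2\le\frac Cn.$$

*Proof.* Condition on the partition of $\{1,\dots,n\}$. By (5), the weights and labels then have their conditional prior law. Note that $n-\sigma k\ge\min(1,1-\sigma)\,n$.

By (4), the weight $\tilde p_B$ of the atom of a block $B$ has mean at most $(|B|-\sigma)/(n-\sigma k)$. This gives the first bound. The second quantity is the probability that two further labels coincide. It is $O(1/n)$ by (4), since blocks have size at most $r+1$ after the first of these draws.

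The difference in the third bound has the form $\sum_B\tilde p_Bu_B$, with $|u_B|\le2$ and $\sum_B(|B|-\sigma)u_B=0$. Two applications of (4) show that $\tilde p_B\tilde p_{B'}$ has conditional mean

$$\frac{V_{n+2,k}}{V_{n,k}}\,(|B|-\sigma)\,(|B'|-\sigma+1_{B=B'}).$$

The conditional second moment is thus $(V_{n+2,k}/V_{n,k})\sum_B(|B|-\sigma)u_B^2$, which is at most $4/(n+1-\sigma k)$. ∎

### Proof of Theorem 1

The almost sure statements used below concern countably many sets chosen in advance. Fix a data sequence for which they all hold and $Q_n\to Q_0$ weakly.

*Step 1: compactness.* Every coordinate marginal of $\Gamma_n$ is dominated by $Q_n$. Together with Lemma 2, this shows that the posterior laws of $(\Gamma_n,H_n)$ are tight. Take any subsequence along which they converge in distribution, to $(\Gamma,H)$ say. Then $\Gamma$ is symmetric on each $\mathbb Y^s$, and its first coordinate has law $Q_0$. By Lemma 2,

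$$(14)\qquad H=\mathcal H(\Gamma,R),\qquad R=H\{\emptyset\}.$$

Let $\epsilon$ and $\delta$ be as in Lemma 1, and fix a countable base of $\mathbb V$. By the portmanteau theorem, with probability one $\Gamma(O)\le\epsilon$ for all finite unions $O$ of basic open sets with $\nu(O)<\delta$. Monotone limits extend this to all open $O$ with $\nu(O)<\delta$. By outer regularity, $\Gamma\ll\nu$ with probability one, and hence also $H\ll\nu$.

*Step 2: measurable integrands.* Let $(N_j)$ be a fixed sequence of Borel sets with $\nu(N_j)\to0$. Given $(\Gamma_n,H_n)$, draw independently $(y,v)\sim\Gamma_n$, $(y',v')\sim\Gamma_n$ and $v''\sim H_n$, where $y$ and $y'$ denote first coordinates. We claim that each of the tuples

$$(y,v),\quad v,\quad v'',\quad (y,v'),\quad(y,v'')$$

falls in $N_j$ with probability tending to zero as first $n\to\infty$ and then $j\to\infty$.

For the first three this follows from Lemmas 1 and 2. In the last two, $y$ has law $Q_n$ and is independent of the remaining entries. Put $N_j^v=\{y:(y,v)\in N_j\}$. Hoeffding's inequality and a union bound show that a.s. $Q_n(N_j^v)-Q_0(N_j^v)\to0$, uniformly over tuples $v$ of fewer than $r$ observations. The set $\{v:Q_0(N_j^v)>\nu(N_j)^{1/2}\}$ has $\nu$-measure at most $\nu(N_j)^{1/2}$. So the last two cases reduce to the earlier ones. The analogous claim for $(\Gamma,H)$ follows from absolute continuity.

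By Lusin's theorem, outside a set of arbitrarily small $\nu$-measure, $m$ agrees on $\mathbb V$ with a positive continuous function. Likewise a bounded Borel function agrees with a continuous one having the same bound. In bounded integrands, such functions of the above tuples may therefore be treated as continuous when passing to the limit.

As a first application, let $f$ range over a countable convergence-determining class of continuous functions on $\mathbb X$ with $|f|\le1$. Given the weights and labels, $\tilde pf$ has mean $\int P^*(f\mid v)H_n(dv)$ and variance at most $\sum_j\tilde p_j^2$. By Lemma 2, along our subsequence the posterior of $\tilde p$ converges to the law of

$$(15)\qquad P=\int P^*(\cdot\mid v)\,H(dv).$$

This proves relative compactness. It remains to identify $P$.

*Step 3: exchanging labels.* Attach to the index $0$ a blank observation $Y_0=*$, and read $(*,v)$ as $v$. For $0\le i\le n$, let $v_i$ list the *companions* of $i$, namely the $Y_l$ with $1\le l\le n$, $l\ne i$ and $\ell_l=\ell_i$. Put

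$$\rho(y,v,y',v')=\min\Big\{1,\ \frac{m(y,v')\,m(y',v)}{m(y,v)\,m(y',v')}\Big\}.$$

When $\ell_i\neq\ell_{i'}$, exchanging these two labels exchanges $v_i$ and $v_{i'}$. The exchange preserves the prior law of weights and labels. It also preserves $W\rho(Y_i,v_i,Y_{i'},v_{i'})$, which is the smaller of the values of $W$ before and after. Hence it preserves the measure $\rho\,1\{\ell_i\ne\ell_{i'}\}\,d\mathbb P_n$.

The exchange moves $(\Gamma_n,H_n)$ by $O(n^{-1}+\max_j\tilde p_j)$ in total variation, which is negligible by Lemma 2. Average over $i,i'\ge1$, or over $i\ge1$ with $i'=0$. Pairs with equal labels contribute an error of the same order. We obtain

$$\mathbb E_n\Big[F(\Gamma_n,H_n)\iint\{\varphi(y,v,y',v')-\varphi(y,v',y',v)\}\,\rho\;\Gamma_n(dy,dv)\,\Lambda_n(dy',dv')\Big]\to0,$$

both for $\Lambda_n=\Gamma_n$ and for $\Lambda_n=\delta_*\otimes H_n$. Here $F$ is any bounded Lipschitz function for the bounded Lipschitz metric. The function $\varphi$ is bounded, continuous, and symmetric within $v$ and within $v'$.

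By Step 2 we may pass to the limit. Since $F$ is arbitrary, the limiting inner integral vanishes with probability one. Let $\varphi$ range over a countable determining class. It follows that $\rho\,d(\Gamma\otimes\Gamma)$ and $\rho\,d(\Gamma\otimes\delta_*\otimes H)$ are invariant under the exchange of $v$ and $v'$.

Let $\gamma$ and $\eta$ be the densities of $\Gamma$ and $H$ with respect to $M_s$ on each $\mathbb Y^s$, where $M_0=\delta_\emptyset$. Cancelling the positive invariant factor $\rho\,m(y,v)\,m(y',v')$, we find that a.e., for $|v|,|v'|<r$,

$$(16)\qquad \gamma(y,v)\,\gamma(y',v')=\gamma(y,v')\,\gamma(y',v),\qquad \gamma(y,v)\,\eta(v')=\gamma(y,v')\,\eta(v).$$

*Step 4: solving* (16). Fix $(y',v')$ with $\gamma(y',v')>0$ for which the first identity holds for a.e. $(y,v)$, and put $a(y)=\gamma(y,v')$. Then $\gamma(y,v)$ is $a(y)$ times a function of $v$. By symmetry, $\gamma$ vanishes wherever some $a(y_i)$ does. Elsewhere $\gamma/\prod_ia(y_i)$ is symmetric and does not depend on its first coordinate, so it is constant on each $\mathbb Y^s$. With (14), this gives

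$$\gamma=\gamma_s\prod_{i\le s}a(y_i),\qquad \eta=\eta_s\prod_{i\le s}a(y_i)\qquad\text{on }\mathbb Y^s,$$

where $\eta_0=R$ and $\eta_s=\beta(1-\sigma/s)\gamma_s$ for $s\ge1$.

Put $h=Ka$. By (9), the condition on the first coordinate of $\Gamma$ and formula (15) become

$$(17)\qquad a\cdot K^*\Big(\sum_{s=1}^r\gamma_sh^{s-1}\Big)=q,\qquad P=\Big(\sum_{s=0}^r\eta_sh^s\Big)P^*.$$

The second identity in (16) reads $\gamma_{s+1}\eta_t=\gamma_{t+1}\eta_s$ for $0\le s,t<r$. The $\gamma_s$ are not all zero, so there is $\tau\ge0$ with

$$\eta_s=\tau\gamma_{s+1},\qquad 0\le s<r.$$

We are free to multiply $a$ by any $c>0$. This divides $\gamma_s$ and $\eta_s$ by $c^s$ and multiplies $\tau$ by $c$. There are three cases.

- If $R=1$, then $P=P^*=L_\infty$.
- If $R=0$, let $s$ be the least index with $\gamma_s>0$. Then $\eta_{s-1}=0$, so $\tau=0$. Since $\beta>0$, it follows that $\gamma_t=0$ for all $t<r$. Rescaling so that $\gamma_r=1$ gives $P=L_0$.
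- If $0<R<1$, then $\tau$ and $\beta$ are positive, and we rescale so that $\tau=\beta$. Then $\gamma_{s+1}=(1-\sigma/s)\gamma_s$ for $1\le s<r$. With $\lambda=\gamma_1>0$, the two sums in (17) equal $\Psi_\lambda(h)$ and $\beta\Phi_\lambda(h)$. Hence $P=L_\lambda$ and $\zeta_\lambda=1/\beta$.

This proves the first assertion.

*Step 5: parts (i) and (ii).* Given a partition with $k$ blocks, $R_n$ has mean $\alpha_{n,k}$. The probability that the next draw is old and the one after it is new equals

$$(1-\alpha_{n,k})\,\alpha_{n+1,k}=\mathbb E[R_n(1-R_n)\mid\text{partition}]\le\alpha_{n,k}(1-\alpha_{n,k}).$$

Thus $\alpha_{n,k}\le\alpha_{k,k}$. Under the posterior $k\ge n/r$, so in case (i) $\mathbb E_nR_n\to0$ and $R=0$.

In case (ii), $R_n$ is conditionally $\mathrm{beta}(\theta+\sigma k,\,n-\sigma k)$ (Pitman, 1996). Hence $R=\sigma\kappa\in(0,1)$, so $\beta=1$ and $\zeta_\lambda=1$.

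In both cases Step 4 provides the required solution of (6). By Proposition 1, $P$ is nonrandom and does not depend on the subsequence. ∎

### Proof of Theorem 2

By Theorem 1 and (10), every limit point is concentrated on $P^*$ and the measures $L_\lambda$ with $\lambda<\infty$ and $\beta:=1/\zeta_\lambda\le1$. Suppose that such a measure satisfies $L_\lambda K=Q_0$. We show that $Q_0=M$.

Let $\chi=\beta\Phi_\lambda/\Psi_\lambda$, with $\chi(t)=t$ when $\lambda=0$. This function is increasing, because $t^r/S_{r-1}(t)$ is. Put $\Delta(t)=\beta\Phi_\lambda(t)-t\Psi_\lambda(t)$ and $\psi(t)=t/(1+t)$. Consider

$$D=\iint\{a(y)-\chi(h(x))\}\,\{\psi(a(y))-\psi(\chi(h(x)))\}\,\Psi_\lambda(h(x))\,P^*(dx)K(x,dy),$$

whose integrand is nonnegative. By (6) and (7), the terms containing $\psi(a)$ add up to $\int\psi(a)\,d(Q_0-L_\lambda K)=0$. Since $Ka=h$, what remains is

$$D=\int\psi(\chi(h))\,\Delta(h)\,dP^*.$$

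If $\lambda=0$, then $\Delta=0$ and $D=0$.

If $\lambda>0$, then $\Delta(0)>0$. For $1\le i\le r$, the coefficient of $t^i$ in $\Delta$ has the sign of $\beta(i-\sigma)-i$, which is nonincreasing in $i$. The coefficients therefore change sign at most once. Also $\int\Delta(h)\,dP^*=0$. By Descartes' rule of signs there is $t_*$ such that $\Delta\ge0$ on $[0,t_*]$ and $\Delta\le0$ beyond. Hence

$$D=\int\{\psi(\chi(h))-\psi(\chi(t_*))\}\,\Delta(h)\,dP^*\le0.$$

In both cases $D=0$, so $a(y)=\chi(h(x))$ for $P^*(dx)K(x,dy)$-almost every pair with $\Psi_\lambda(h(x))>0$. Where $\Psi_\lambda(h(x))=0$ we have $\lambda=0$ and $Ka(x)=0$, so the equality holds there too.

It follows that $a(y_1)=a(y_2)$ for $M_2$-a.e. pair. As $r\ge2$, this also holds $M^2$-a.e. Thus $a$ and $h$ are constant, $L_\lambda=P^*$ and $Q_0=M$. The first assertion is proved.

If $Q_0=M$, then for every $\lambda<\infty$ a constant solves (6). By Proposition 1 all $L_\lambda$ equal $P^*$, and the posterior concentrates at $P^*$. Together with the first assertion, this gives the second. ∎

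### Proof of Proposition 2

Let $(a,h)$ solve (6) for $\lambda=0$. A solution exists by Theorem 1, applied to a Dirichlet process. Since $\int h^r\,dP^*=1$,

$$\int a\,dM=\int h\,dP^*\le1,\qquad \int a^{-1}\,dQ_0\le\int h^{r-1}\,dP^*\le1.$$

Also $\mathrm{KL}(Q_0\|M)\le\mathrm{KL}(P_0\|P^*)<\infty$. The bounds $-1/a\le\log a\le\log q+a/q$ now show that $\log a\in L^1(Q_0)$.

Let $\Gamma_0$ have density $\prod_ia(y_i)$ with respect to $M_r$. By (9) its marginals are $Q_0$, and $\int P^*(\cdot\mid v)\,\Gamma_0(dv)=h^rP^*$. Every law $\Gamma$ with these marginals satisfies the usual projection identity (Csiszár, 1975)

$$\mathrm{KL}(\Gamma\|M_r)=\mathrm{KL}(\Gamma\|\Gamma_0)+r\int\log a\,dQ_0.$$

So $\Gamma_0$ is the unique minimiser.

By Jensen's inequality,

$$r\int\log a\,dQ_0\le r\int\log h\,dP_0=\mathrm{KL}(P_0\|P^*)-\mathrm{KL}(P_0\|L_0).$$

Next, $dQ_0/d(L_0K)=ab$ with $b=K^*(h^{r-1})/K^*(h^r)$. By the Cauchy–Schwarz inequality,

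$$\int b\,dQ_0=\int a\,\frac{\{K^*(h^{r-1})\}^2}{K^*(h^r)}\,dM\le\int a\,K^*(h^{r-2})\,dM=\int h^{r-1}\,dP^*\le1.$$

Hence $\mathrm{KL}(Q_0\|L_0K)\le\int\log a\,dQ_0$, and (8) follows. ∎

### Proof of Theorem 3

For a tuple $v$ of $s\le d$ observations, let $\mathbf U$ be the $s\times d$ matrix of regressors and $\mathbf t$ the vector of responses. With $p^*$ the density of $P^*$, put

$$f(v)=\det(\mathbf U\mathbf U^\top)^{-1/2}\int_{\{\mathbf Ux=\mathbf t\}}p^*,$$

where the integral is with respect to surface measure. This is the Lebesgue density of $\mathbf UX$ at $\mathbf t$ under $P^*$. Since $m(v)=f(v)/\prod_if(y_i)$, we may use $f$ in place of $m$ in (5). We need three facts.

(a) Under $Q_0$ the response is bounded and has a uniformly bounded density given $U$. Hence $f$ is $\nu$-integrable.

(b) If the smallest singular value of $\mathbf U$ is at least $\tau>0$, the flat $\{\mathbf Ux=\mathbf t\}$ passes within distance $|\mathbf t|/\tau$ of the origin. The determinant is at most one and $p^*$ is positive and continuous. Hence $f(v)\ge c(\tau)>0$ for all such tuples of data.

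(c) There is $b\in(0,1)$ such that $P^*(A)\ge b$ and the sets $T_s=\{v\in\mathbb Y^s:f(v)P^*(A\mid v)\ge b\}$ satisfy $Q_0^s(T_s)\ge2b$ for $1\le s\le d$.

For (c) it suffices that $P^*(A\mid v)>0$ with positive probability. When $s<d$ this holds because the flat is unbounded. When $s=d$, by (a) the conditional probability given $\mathbf U$ that $\mathbf U^{-1}\mathbf t\notin A$ is at most a constant times $|\det\mathbf U|$. The rows are i.i.d. and $d\ge2$, so the determinant is arbitrarily small with positive probability.

Take $\epsilon=b/(4d)$ and the corresponding $\delta$ of Lemma 1. For a unit vector $u$, let $N_u$ be the set of $(y,v)\in\mathbb V$ such that the matrix formed by $u$ and the regressors of $v$ has smallest singular value at most $2\tau$. The function $u\mapsto\nu(N_u)$ is upper semicontinuous and decreases to zero with $\tau$. By Dini's theorem we can fix $\tau$ so that $\nu(N_u)<\delta$ for all $u$. Then fix $D\ge1$ with $\nu(f>D)<\delta$ and $c(\tau)\ge1/D$.

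Apply Lemma 1 to $\{f>D\}$ and to the sets $N_u$, with $u$ in a finite $\tau$-net of the sphere. The smallest singular value is 1-Lipschitz in $u$. So, a.s. for large $n$ and for all priors, the following event $E$ has posterior probability at least $1/2$:

$$\#\{j:f(Y_j,v_j)>D\}\le\epsilon n,\qquad \max_{1\le i\le n}\#\{j:\ell_j\ne\ell_i,\ f(Y_i,v_j)<1/D\}\le\epsilon n.$$

Here $1\le j\le n$, and $v_j$ lists the companions of $j$ as in Step 3.

Suppose that the companions of the index $0$ have index set $I=\{i_1<\dots<i_s\}$, with $s\ge1$. Call $J=(j_1,\dots,j_s)$ *admissible* if:

- its entries lie in distinct blocks other than $I$;
- $Y_J\in T_s$;
- $f(Y_{j_l},v_{j_l})\le D$ and $f(Y_{i_l},v_{j_l})\ge1/D$ for every $l$.

By the strong law for U-statistics, at least $(2b-o(1))n^s$ tuples meet the second requirement. The first excludes $O(n^{s-1})$ tuples, and on $E$ the third excludes at most $bn^s/2$. So on $E$, for large $n$, at least $bn^s$ tuples are admissible.

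For admissible $J$, exchange the labels of $i_l$ and $j_l$ for all $l$. This preserves the prior law and makes $Y_J$ the companions of $0$. It multiplies $W$ by at least $D^{-2d}f(Y_J)/f(Y_I)$. Write $C_I$ for the event that the companions of $0$ are indexed by the entries of $I$. Since $Y_J\in T_s$,

$$\mathbb P_n(C_I,\ J\text{ admissible})\le b^{-1}D^{2d}\,f(Y_I)\,P^*(A\mid Y_J)\,\mathbb P_n(C_J).$$

Sum over the sets $I$ and the ordered tuples $J$, and use $\mathbb E_nP^*(A\mid v_0)=\mathbb E_n\tilde p(A)$. This gives

$$bn^s\,\mathbb P_n(E,\ |v_0|=s)\le b^{-1}D^{2d}\,s!\sum_{|I|=s}f(Y_I)\;\mathbb E_n\tilde p(A).$$

By (a), $\sum_{|I|=s}f(Y_I)$ is eventually at most a nonrandom constant times $n^s$. Also $b\,\mathbb P_n(v_0=\emptyset)\le\mathbb E_n\tilde p(A)$. Adding over $s=0,\dots,d$ yields $1/2\le C\,\mathbb E_n\tilde p(A)$, with $C$ independent of the prior.

Since $A$ is closed and $P_0(A)=0$, consistency would force $\mathbb E_n\tilde p(A)\to0$, which is impossible. ∎

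## Abstract

We study Gibbs-type priors with an unbounded number of species when the latent variables are observed through a kernel of finite order, as in noise-free random coefficient regression. The true law of an observation is assumed absolutely continuous with respect to its prior predictive law. The posterior then accumulates on a one-parameter family defined by a nonlinear integral equation. The Dirichlet process, and every Gibbs-type prior that is consistent for directly observed continuous data, have a common limit given by a Schrödinger system. When the order is at least two, these priors, the Pitman–Yor processes and all Gibbs-type priors with $\sigma\le0$ are consistent only at the prior guess. In random coefficient regression with at least two coefficients and a prior guess with a positive continuous density, no species sampling prior is consistent at any distribution with bounded density and bounded support.
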